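# Joint Input and Output Kernel Learning in Polynomial Time: A Sample Complexity Transition at p = 6/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector-valued regression over a dictionary of separable matrix-valued kernels, when both the $l_p$-regularized combination of input kernels and the shared, trace-bounded output matrix must be learned. With $n$ outputs and Gaussian noise, squared error $\delta$ takes $\delta^{-2}+n\delta^{-3/2}$ examples in the worst case, up to a logarithm of the dictionary size. This rate is attained by a non-convex program. We give a polynomial-time algorithm which, for every dictionary of bounded kernels, needs only the additional term $\sqrt n\,\delta^{-(4p-2)/(3p-2)}$, up to logarithmic factors. For $p\ge 6/5$ this term never dominates, so the algorithm is nearly minimax optimal. For every $p<6/5$ it can dominate by a power of $n$, and we show that it is then unavoidable under the bipartite planted clique conjecture. No such gap arises if either component of the kernel is known.

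## 1 Introduction

Suppose that we want to predict $n$ responses from a common input, and have $m$ candidate scalar kernels $k_1,\dots,k_m$. Sindhwani, Minh and Lozano [1] proposed learning a matrix-valued kernel $(\sum_j\eta_jk_j)L$ for this task. The weights $\eta$ come from an $l_p$ penalty with $1\le p\le2$, and the output matrix $L$ is positive semi-definite with bounded trace. Their analysis leaves two matters unresolved:

- Their Rademacher bounds hold $L$ fixed, and so do not account for the data spent on learning it.
- Learning either component alone can be written as a convex problem, but the joint problem is non-convex. A guarantee for its global minimizer need not be attainable efficiently.

This suggests a question: *does an efficient learner need extra data because it must find both components, and does the answer depend on $p$?* We answer it as follows.

- We determine the worst-case sample complexity without computational constraints, and show that the objective of [1] attains it.
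- We give a polynomial-time learner that needs no incoherence, eigenvalue decay, exact sparsity or rank assumption. For $p\ge6/5$ it matches the unconstrained sample complexity up to logarithms. These results are unconditional.
- For $p<6/5$ we prove a matching computational lower bound, assuming the bipartite planted clique conjecture. The largest ratio between the two sample complexities is $n^{(6-5p)/(6p-4)+o(1)}$, which is about $\sqrt n$ in the sparse case $p=1$.

All proofs are in the Supplementary Material (Section 6).

## 2 Separable Kernel Dictionaries & the Learning Model

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. Projections are orthogonal, and $Q^\perp=I-Q$. The letters $C,c$ denote positive absolute constants.

**Hypothesis class.** Let $k_1,\dots,k_m$ be measurable kernels on $\mathcal X$ with $k_j(x,x)\le1$ and feature maps $\phi_j$ into separable Hilbert spaces. The RKHS of $k_jL$ consists of the functions $L^{1/2}U^T\phi_j(\cdot)$, normed by the least possible $\|U\|_F$. Put
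$$\|f\|_{p,L}=m^{1-1/p}\min_{f=\sum_jf_j}\Big(\sum_j\|f_j\|_{k_jL}^p\Big)^{1/p}.$$
The joint problem of [1], with trace bound one, is
$$\min_{f,\ L\succeq0,\ \operatorname{tr}L\le1}\ \frac1l\sum_{i=1}^l\|f(x_i)-y_i\|^2+\lambda\|f\|_{p,L}^2.\tag{1}$$
Our factor $m^{1-1/p}$ only rescales $\lambda$. It makes $m$ copies of one kernel equivalent to that kernel. The associated class is
$$\mathcal F_p=\{f:\ \|f\|_{p,L}\le1\text{ for some }L\succeq0\text{ with }\operatorname{tr}L\le1\}.$$
By the power mean inequality, $\mathcal F_p$ shrinks as $p$ grows. We also use the norm $\|f\|_\circ=\|f\|_{1,I}$. Since a feasible $L$ satisfies $L\preceq I$, we have $\|f\|_\circ\le\|f\|_{p,L}$.

**Learning model.** We observe $y_i=f(x_i)+z_i$ for $i=1,\dots,l$, where $f\in\mathcal F_p$. The inputs are i.i.d. from an unknown distribution $\rho$, and the $z_i\sim N(0,I_n)$ are independent of them and of each other. A learner has *accuracy* $\delta$ if
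$$\mathbb E\|\hat f-f\|_\rho^2\le\delta\quad\text{for every }f\in\mathcal F_p,$$
where $\|g\|_\rho^2=\int\|g(x)\|^2d\rho$. Its output need not belong to $\mathcal F_p$. Throughout, $0<\delta\le1/8$.

A learner is *efficient* if computing and evaluating $\hat f$ takes time polynomial in $l,m,n$. As usual, we count kernel evaluations, Gaussian sampling, eigendecompositions and bounded semidefinite programs as polynomial-time operations.

**Two sample sizes.** Our results involve
$$l_{\rm stat}=\delta^{-2}+n\delta^{-3/2},\qquad l_{\rm comp}=l_{\rm stat}+\sqrt n\,\delta^{-s},\qquad s=\frac{4p-2}{3p-2}.$$
The exponent $s$ decreases in $p$ and equals $7/4$ at $p=6/5$. Since $\sqrt n\,\delta^{-7/4}$ is the geometric mean of the two terms of $l_{\rm stat}$,
$$l_{\rm comp}\le\tfrac32\,l_{\rm stat}\qquad\text{for }p\ge6/5.\tag{2}$$

## 3 Learning over a Dictionary with an Unknown Output Matrix

Let $F,Y\in\mathbb R^{l\times n}$ have rows $f(x_i)^T/\sqrt l$ and $y_i^T/\sqrt l$. Then $Y=F+l^{-1/2}Z$, where $Z$ has independent standard normal entries. Let $\Phi_j$ be the square root of the matrix $[k_j(x_i,x_{i'})/l]$, so that $\|\Phi_j\|_F\le1$. Write
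$$\Phi_\eta=[\sqrt{\eta_1}\,\Phi_1,\dots,\sqrt{\eta_m}\,\Phi_m].$$
We start from a consequence of the familiar variational formulas for $l_p$ norms and the trace norm [3, 4].

**Proposition 1.** *If $\operatorname{tr}L\le1$, then $F=\Phi_\eta W$ for some $W$ and $\eta\ge0$ with*
$$\|W\|_*\le\|f\|_{p,L},\qquad\sum_j\eta_j\le1.$$
*For $p<2$ and $q=p/(2-p)$, these weights also satisfy*
$$\frac1m\sum_j(m\eta_j)^q\le1.\tag{3}$$

### 3.1 Algorithms

Assume $p\le6/5$, that is, $q\le3/2$. For larger $p$ we run the algorithm with $p=6/5$.

We treat small and large weights differently. Kernels with small weights are dominated by a multiple of the average kernel, whose leading eigenspace is known. Within that space we can estimate the useful output directions by a spectral method. Kernels with large weights have small total weight by (3), which suits a semidefinite relaxation. We will show that one of these two methods captures a noticeable part of the signal, and then repeat on what remains.

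Let $\mathcal R$ be the set of powers of two in $[1,\delta^{-1/2}]$, and put
$$b=|\mathcal R|,\qquad M=200b,\qquad\gamma=\delta^{1-s}=\delta^{-q/(2q-1)}.$$
The *basic step* receives matrices $\Phi_j$ with $\|\Phi_j\|_F\le1$ and two independent observations $Y_i=F+\epsilon Z_i$, $i=1,2$. For each $r\in\mathcal R$, let $Q$ project onto the leading
$$D=\lceil M\gamma^2/r^2\rceil$$
eigenvectors of $\bar K=\frac1m\sum_j\Phi_j\Phi_j^T$, and run the two solvers below. Whenever more eigenvectors are requested than exist, we take all of them.

**A. Output-side Solver.** Let $\Pi$ project onto the leading $Mr$ eigenvectors of $Y_1^TQY_1$. Maximize $\langle B,Y_2\rangle$ subject to
$$B=\sum_jQ\Phi_jU_j\Pi,\qquad\|B\|_F\le1,\qquad\sum_j\|U_j\|_F\le(r\delta)^{-1/2}.\tag{4}$$
Let $S_r'$ project onto the column space of the maximizer.

**B. Input-side Solver.** Let $S_r''$ maximize $\operatorname{tr}(SY_1Y_1^T)$ subject to
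$$0\preceq S\preceq I,\quad\operatorname{tr}S\le r,\quad S=\sum_{i,j}Q^\perp\Phi_iH_{ij}\Phi_j^TQ^\perp,\quad\sum_{i,j}\|H_{ij}\|_F\le\gamma.\tag{5}$$

Both are bounded semidefinite programs of polynomial size. The basic step returns
$$S=\frac1{2b}\sum_{r\in\mathcal R}(S_r'+S_r'').$$

**Proposition 2 (Progress of the basic step).** *The output always satisfies $0\preceq S\preceq I$ and $\operatorname{tr}S\le201\delta^{-1/2}$. Suppose that $F=\Phi_\eta W$, where $\|W\|_*\le1$ and $\eta$ satisfies (3), and that*
$$\|F\|_F^2\ge2\delta,\qquad\epsilon^{-2}\ge Cb^2\log(2m)\,l_{\rm comp}.$$
*Then, with probability at least $1/2$,*
$$\operatorname{tr}(F^TSF)\ge\frac{\|F\|_F^2}{144b^2}.$$

**C. Deflation and Prediction.** Put $T=\lceil288b^2\ln(1/\delta)\rceil$ and $\epsilon^2=(2T+1)/l$. Draw independent standard Gaussian matrices $G_0,\dots,G_{2T}$ with average $\bar G$, and form
$$Y^{(i)}=Y+\epsilon(G_i-\bar G).\tag{6}$$
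A covariance calculation shows that these are independent observations of $F$, each with noise variance $\epsilon^2$.

Start from $P_0=I$. In round $i=1,\dots,T$, with $P=P_{i-1}$, run the basic step on the matrices $P\Phi_j$ and the two observations
$$PY^{(h)}+\epsilon(I-PP^T)^{1/2}G_h',\qquad h\in\{2i-1,2i\},\tag{7}$$
where the $G_h'$ are fresh standard Gaussian matrices. If the step returns $S_i$, set $P_i=(I-S_i)P_{i-1}$.

Finally, let $\tilde F=(I-P_T)Y^{(0)}$. Return a function $\hat f$ with $\|\hat f\|_\circ\le1$ whose sample matrix $\hat F$ minimizes $\|\hat F-\tilde F\|_F$. By the representer theorem, this is another convex program of polynomial size.

### 3.2 Sample Complexity Results

**Theorem 3.1.** *Let $1\le p\le2$.*

*(A) For every dictionary and every $\rho$, a global minimizer of (1) with $\lambda=c\delta$ has accuracy $\delta$ provided that*
$$l\ge C\big(\log(2m)\,\delta^{-2}+n\delta^{-3/2}\big).$$

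*(B) For all $m,n,\delta$, there are a dictionary and a distribution $\rho$ for which every learner with accuracy $\delta$ needs $l\ge c\,l_{\rm stat}$.*

*(C) For every dictionary and every $\rho$, the algorithm of Section 3.1, run with parameter $\delta/5$, is efficient and has accuracy $\delta$ provided that*
$$l\ge C\log(2m)\log^6(1/\delta)\;l_{\rm comp}.$$
*In particular, by (2), it is minimax optimal up to logarithmic factors for all $p\ge6/5$.*

**Remarks.** The proof of (A) uses only the factorization in Proposition 1 and a comparison with the objective value of the true function. It therefore also applies to the convex problem obtained by fixing the true $L$. Likewise, if the true $\eta$ is given, it applies to the convex problem $\min_W\|Y-\Phi_\eta W\|_F^2+\lambda\|W\|_*^2$. Thus *knowing either component makes the rate in (A) efficiently attainable for every $p$.*

For comparison, one can ignore the output matrix and use least squares over the unit ball of $\|\cdot\|_\circ$. The usual global complexity argument then gives a sample bound of order $(n+\log m)\delta^{-2}$.

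## 4 Computational Limits

We use the following assumption, stated by Brennan and Bresler [14, Conjecture 2.3].

**Bipartite Planted Clique Conjecture.** *Let $m$ and $n$ be polynomially related, and let $d_1=o(\sqrt m)$ and $d_2=o(\sqrt n)$. Consider testing a uniformly random $m\times n$ binary matrix against one in which a uniformly random $d_1\times d_2$ submatrix has been set to one. No randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large $n$.*

We need it only when $d_1$ and $d_2$ are smaller than the respective square roots by a fixed power of $n$.

**Theorem 4.1.** *Assume the conjecture. Fix rational numbers $p\in[1,6/5)$ and $u,\xi>0$, and put $\delta=n^{-u}$. There are explicit dictionaries of $\operatorname{poly}(n)$ rank-one kernels, with known input distributions, on which no efficient learner has accuracy $\delta$ for all large $n$ using*
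$$l\le n^{1/2-\xi}\,\delta^{-s}$$
*examples.*

Together with Theorem 3.1, this identifies the polynomial-time sample complexity as $l_{\rm comp}\,n^{o(1)}$, over dictionaries of polynomial size, at every such accuracy. For $p<6/5$, the order of $l_{\rm comp}/l_{\rm stat}$ is largest at $\delta=n^{-2}$. There the sample sizes are as follows, up to factors $n^{o(1)}$.

| | $p=1$ | $1<p<6/5$ | $6/5\le p\le2$ |
|---|---|---|---|
| Unlimited computation | $n^4$ | $n^4$ | $n^4$ |
| Polynomial time | $n^{9/2}$ | $n^{4+(6-5p)/(6p-4)}$ | $n^4$ |

The experiments of [1] lie on both sides of the transition: their default is $p=1$, while their image experiment uses $p=1.7$.

## 5 Related Work and Conclusion

The model is due to [1], building on output kernel learning [2]. Global and local complexity bounds are known for scalar multiple kernel learning [5, 6] and for convex multi-task classes, including trace-norm balls [7, 8]. Parts (A) and (B) of Theorem 3.1 apply standard Gaussian process and testing arguments to the non-convex joint class. Our main contributions are part (C) and the resulting transition in $p$.

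The closest statistical work concerns linear regression with an exactly sparse, low-rank coefficient matrix. Bunea, She and Wegkamp [9] obtain rates for arbitrary designs with a combinatorial penalty. Ma, Ma and Sun [10] give an efficient estimator under sparse eigenvalue and signal strength conditions. Our Solver A follows their idea of estimating output directions before a group-penalized regression, and they also use Gaussian splitting as in (6). Solver B is a block version of the sparse PCA relaxations of [11], and the deflation is in the spirit of $L_2$ boosting.

Planted clique barriers for sparse PCA and submatrix detection go back to [12, 13]. Our passage from bits to Gaussians is the standard one from [13, 14]. We are not aware of earlier work that identifies a computational threshold in the exponent of the kernel penalty.

Our optimality statements are worst-case over dictionaries, so a particular dictionary may still have a gap when $p\ge6/5$. They concern prediction from i.i.d. data with known Gaussian noise. Extending them to dependent data and to graph recovery, as the Granger causality application of [1] would require, remains open.

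## 6 Supplementary Material

### 6.1 Preliminaries

We use four standard facts [16, 17]. Here $g$ is a standard Gaussian vector and $Z$ is a standard Gaussian $d\times n$ matrix.

- **(G1)** $\mathbb E\max_{j\le m}\|A_jg\|^2\le C\log(2m)\max_j\|A_j\|_F^2$.
- **(G2, Chevet)** For bounded $\mathcal T\subset\mathbb R^d$, $\ \mathbb E\sup_{v\in\mathcal T}\|Z^Tv\|\le\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle+\sqrt n\sup_{v\in\mathcal T}\|v\|$.
- **(G3)** $\mathbb E\|Z^TZ-dI\|\le C(\sqrt{nd}+n)$. In particular, $\mathbb E\|Z\|^2\le C(d+n)$.
- **(G4, hypercontractivity)** A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_{L^\nu}\le\nu\|X\|_{L^2}$ for $\nu\ge2$.

**Proof of Proposition 1.** Assume $R=\|f\|_{p,L}>0$, take an optimal decomposition, and put $a_j=\|f_j\|_{k_jL}$. By polar decomposition of the evaluation operator, the sample matrix of $f_j$ is $\Phi_jU_jL^{1/2}$ with $\|U_j\|_F\le a_j$.

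The numbers $\beta_j=ma_j/R$ satisfy $\frac1m\sum_j\beta_j^p=1$. Set $\eta_j=\beta_j^{2-p}/m$. This gives (3), and $\sum_j\eta_j\le1$ because $2-p\le p$. Let $W$ have blocks $U_jL^{1/2}/\sqrt{\eta_j}$, with zero blocks where $a_j=0$. Then
$$\|W\|_*^2\le\operatorname{tr}L\cdot\sum_{j:\,a_j>0}a_j^2/\eta_j\le R^2.\qquad\square$$

**Lemma 1.** *There is a random variable $\Xi$, depending only on the inputs, such that $\mathbb E\Xi\le C\sqrt{\log(2m)/l}$ and every function $g$ with sample matrix $G$ satisfies*
$$\|g\|_\rho^2\le\|G\|_F^2+\Xi\|g\|_\circ^2.$$

*Proof.* Let $\Delta_{ij}$ be the difference between the population and empirical means of $\phi_i(x)\phi_j(x)^T$, and let $\Xi=\max_{i,j}\|\Delta_{ij}\|_F$. For $g=\sum_jU_j^T\phi_j$,
$$\|g\|_\rho^2-\|G\|_F^2=\sum_{i,j}\operatorname{tr}(U_i^T\Delta_{ij}U_j)\le\Xi\Big(\sum_j\|U_j\|_F\Big)^2.$$
Each $\|\Delta_{ij}\|_F$ has mean at most $l^{-1/2}$, and changes by at most $2/l$ when one input changes. The bounded differences inequality and a union bound finish the proof. $\square$

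**Lemma 2.** *If $\|A_j\|_F\le1$ for $j\le m$, then*
$$\mathbb E\max_{i,j}\|A_i^T(ZZ^T-nI)A_j\|_F\le C\sqrt n\log(2m).$$

*Proof.* We have $\mathbb E(u^T(ZZ^T-nI)v)^2\le2n\|u\|^2\|v\|^2$. Apply (G4) to each matrix entry, and then the triangle inequality in $L^{\nu/2}$ to the sum of their squares. Each of the $m^2$ Frobenius norms thus has $L^\nu$ norm at most $\nu\sqrt{2n}$. The expected maximum is at most $m^{2/\nu}\nu\sqrt{2n}$. Take $\nu=2+2\ln m$. $\square$

### 6.2 Statistical Bounds

**Proof of Theorem 3.1(A).** Condition on the inputs. Let $(\hat f,\hat L)$ be the minimizer, $\hat R=\|\hat f\|_{p,\hat L}$ and $\Delta=\hat F-F$. Comparison with the true pair gives
$$\|\Delta\|_F^2+\lambda\hat R^2\le\lambda+2l^{-1/2}\langle Z,\Delta\rangle.\tag{8}$$

Let $\mathcal B$ be the convex hull of $\{\Phi_ju:\ j\le m,\ \|u\|\le1\}$. Put $\omega=\sqrt{\log(2m)}$ and
$$\zeta=\sup_{v\in\mathcal B}\frac{\|Z^Tv\|}{\omega+\sqrt n\|v\|}.$$
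The vectors $v/(\omega+\sqrt n\|v\|)$ lie in $\mathcal B/\omega$ and have norm at most $n^{-1/2}$. Hence (G1) and (G2) give $\mathbb E\zeta\le C$. Since $\zeta$ is 1-Lipschitz in $Z$, we also have $\mathbb E\zeta^2\le C$.

Applying Proposition 1 to both functions gives $\Delta=\Psi W'$, where
$$\Psi=[\Phi_{\hat\eta},\Phi_\eta]/\sqrt2,\qquad\nu:=\|W'\|_*\le\sqrt2(\hat R+1).$$
Take a singular value decomposition $W'=\sum_iw_iu_io_i^T$ and put $v_i=\Psi u_i$. The weights in $\Psi$ sum to at most one. Therefore $\sum_i\|v_i\|^2\le\|\Psi\|_F^2\le1$, and $v_i\in\mathcal B$ by Cauchy–Schwarz.

The numbers $\sigma_i=w_i\|v_i\|$ satisfy $\sum_i\sigma_i^2=\|\Delta\|_F^2$. Two applications of Hölder's inequality give $\sum_i\sigma_i^{2/3}\le\nu^{2/3}$ and
$$\sum_i\sigma_i\le\Big(\sum_i\sigma_i^{2/3}\Big)^{3/4}\Big(\sum_i\sigma_i^2\Big)^{1/4}\le\sqrt{\nu\|\Delta\|_F}.$$
Consequently
$$\langle Z,\Delta\rangle\le\sum_iw_i\|Z^Tv_i\|\le\zeta\Big(\omega\nu+\sqrt{n\nu\|\Delta\|_F}\Big).$$
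By the arithmetic–geometric mean inequality,
$$2l^{-1/2}\langle Z,\Delta\rangle\le\frac{\lambda\nu^2}8+\frac{\|\Delta\|_F^2}4+\frac{16\zeta^2}l\Big(\frac{\omega^2}\lambda+\frac n{\sqrt\lambda}\Big).$$
Suppose $l\ge\omega^2\lambda^{-2}+n\lambda^{-3/2}$. Substituting in (8) and using $\nu^2\le4(\hat R^2+1)$, we obtain
$$\tfrac34\|\Delta\|_F^2+\tfrac12\lambda\hat R^2\le(\tfrac32+16\zeta^2)\lambda.$$
Thus $\mathbb E\|\Delta\|_F^2\le C\lambda$ and $\mathbb E\hat R^2\le C$ for every choice of inputs. Since $\|\hat f-f\|_\circ\le\hat R+1$, Lemma 1 gives $\mathbb E\|\hat f-f\|_\rho^2\le C\lambda$. $\square$

**Proof of Theorem 3.1(B).** Let $\rho$ be uniform on $\{1,\dots,d\}$, and let every kernel be $\mathbf 1[x=x']$. For $n'\le n$, consider the $d\times n$ matrices $W$ whose first $n'$ columns have entries $\pm\tau$ and whose other columns vanish, where $\tau^2=8\delta/n'$. Let $f(x)$ be row $x$ of $W$.

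Take $L$ to be the projection onto the row space of $W$, divided by its rank. Then
$$\|f\|_{p,L}^2\le\operatorname{rank}(W)\,\|W\|_F^2\le8\delta\,d\min(d,n').$$
This is at most one for both choices
$$(d,n')=(\lfloor1/(8\delta)\rfloor,\,1)\qquad\text{and}\qquad(d,n')=(\lfloor(8\delta)^{-1/2}\rfloor,\,n).$$

Two sample distributions that differ in one sign have Kullback–Leibler divergence $2l\tau^2/d$. If $l\le dn'/(32\delta)$, Pinsker's inequality bounds their total variation distance by $1/2$. Under uniformly random signs, each sign is then misestimated with probability at least $1/4$. Each such error costs at least $\tau^2/d$, so the average risk is at least $n'\tau^2/4=2\delta$.

Accuracy $\delta$ therefore requires $l>dn'/(32\delta)$. The better of the two choices gives $l\ge c\,l_{\rm stat}$. $\square$

### 6.3 Analysis of the Algorithm

We first show that most of the signal is captured by a few orthonormal vectors with small coefficients in the dictionary. This is what allows arbitrarily correlated kernels.

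**Lemma 3.** *Let $F=\Psi W$ with $\|\Psi\|_F\le1$, $\|W\|_*\le1$ and $\|F\|_F^2\ge2\delta$. There are $r\in\mathcal R$ and a matrix $A$ with at most $r$ columns such that $V=\Psi A$ has orthonormal columns and*
$$\|A\|^2\le\frac1{r\delta},\qquad\|V^TF\|_F^2\ge\frac{\|F\|_F^2}{2b}.$$

*Proof.* Work on the range of $\Psi$, where $K=\Psi\Psi^T$ is invertible. Put $G=FF^T$ and $H=\delta^2K^{-1}$, and let $E$ project onto the positive eigenspace of $G-H$. The Powers–Størmer inequality [15] states that $\|G^{1/2}-H^{1/2}\|_F^2\le\|G-H\|_*$ for positive semi-definite $G,H$. It gives
$$\begin{aligned}\operatorname{tr}(GE^\perp)+\operatorname{tr}(HE)&=\tfrac12\big(\operatorname{tr}G+\operatorname{tr}H-\|G-H\|_*\big)\\&\le\operatorname{tr}(H^{1/2}G^{1/2})\le\delta\|K^{-1/2}F\|_*\le\delta.\end{aligned}\tag{9}$$
The last step uses $\|K^{-1/2}\Psi\|\le1$.

Choose an orthonormal basis $V_0$ of the range of $E$ such that $V_0^TK^{-1}V_0$ is diagonal, with entries $h_1\ge h_2\ge\cdots$. Put $A_0=\Psi^TK^{-1}V_0$. Then $\Psi A_0=V_0$ and $A_0^TA_0=\operatorname{diag}(h_i)$. By (9), $\sum_ih_i\le1/\delta$, and so $h_i\le1/(i\delta)$. The number of columns is
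$$\operatorname{tr}(V_0^T\Psi A_0)\le\|\Psi\|_F\|A_0\|_F\le\delta^{-1/2}.$$
Also by (9), $\|V_0^TF\|_F^2\ge\|F\|_F^2-\delta\ge\|F\|_F^2/2$. Divide the columns into the blocks $r\le i<2r$, for $r\in\mathcal R$, and choose the block contributing most to $\|V_0^TF\|_F^2$. $\square$

**Proof of Proposition 2.** The matrices $S_r'$ and $S_r''$ lie between $0$ and $I$, and have traces at most $Mr$ and $r$. Since $\sum_{r\in\mathcal R}r\le2\delta^{-1/2}$, the first assertion follows.

For the second, note that (3) implies $\sum_j\eta_j\le1$. Apply Lemma 3 with $\Psi=\Phi_\eta$, and fix the resulting $r,A,V$, which do not depend on the noise. Write $V=\sum_j\sqrt{\eta_j}\,\Phi_jA_j$ and put $\theta^2=\|F\|_F^2/(2b)$. Then
$$\|V^TF\|_F\ge\theta,\qquad\theta^2\ge\delta/b,\qquad\|F\|_F^2/M=\theta^2/100.$$

Set $t=\gamma^2\delta/r$ and $J=\{j:m\eta_j>t\}$. Split $V=V_{\rm hi}+V_{\rm lo}$ into its sums over $J$ and over the complement of $J$. We bound the four terms in
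$$V^TF=V_{\rm lo}^TQ^\perp F+V^TQF\Pi^\perp+V^TQF\Pi+V_{\rm hi}^TQ^\perp F.\tag{10}$$

*First term.* We have $V_{\rm lo}V_{\rm lo}^T\preceq\|A\|^2\,t\bar K$. Also $\|Q^\perp\bar KQ^\perp\|\le1/D$, because $\operatorname{tr}\bar K\le1$. Hence
$$\|Q^\perp V_{\rm lo}\|^2\le\frac t{r\delta D}\le\frac1M,\qquad\|V_{\rm lo}^TQ^\perp F\|_F\le\frac\theta{10}.\tag{11}$$

*Second term.* Let $d=\operatorname{rank}Q\le D$, and put
$$\Gamma=F^TQF,\qquad\hat\Gamma=Y_1^TQY_1-\epsilon^2dI.$$
Let $Q_0$ project onto the column space of $QF$, which has dimension at most $n$. The cross term in $\hat\Gamma$ satisfies
$$\pm\epsilon(F^TQZ_1+Z_1^TQF)\preceq\tfrac12\Gamma+2\epsilon^2\|Q_0Z_1\|^2I.$$
With $e_0=\epsilon^2\big(2\|Q_0Z_1\|^2+\|Z_1^TQZ_1-dI\|\big)$, it follows that
$$\tfrac12\Gamma-e_0I\preceq\hat\Gamma\preceq\tfrac32\Gamma+e_0I.$$
The second term vanishes if $Mr\ge n$. Otherwise, ordering eigenvalues decreasingly,
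$$\|QF\Pi^\perp\|^2\le2\lambda_{Mr+1}(\hat\Gamma)+2e_0\le3\lambda_{Mr+1}(\Gamma)+4e_0\le\frac{3\|F\|_F^2}{Mr}+4e_0.$$
Put $e_1=4re_0$. Since $V$ has at most $r$ orthonormal columns,
$$\|V^TQF\Pi^\perp\|_F^2\le0.03\,\theta^2+e_1.\tag{12}$$
As $\gamma\ge\delta^{-1/2}\ge r$, we have $D\le2M\gamma^2/r^2$. By (G3),
$$\mathbb Ee_1\le C\epsilon^2\big(nr+\gamma\sqrt{nb}\big).$$

*Third term.* Put $G=V^TQF\Pi$. If $G\ne0$, the matrix $B_0=QVG/\|G\|_F$ is feasible in (4). Indeed, $\|B_0\|_F\le1$, and its coefficients $U_j=\sqrt{\eta_j}A_jG/\|G\|_F$ satisfy $\sum_j\|U_j\|_F\le\|A\|$ by Cauchy–Schwarz. Moreover, $\langle B_0,F\rangle=\|G\|_F$.

Every feasible $B$ satisfies
$$\epsilon^2\langle B,Z_2\rangle^2\le e_2:=\frac{\epsilon^2}{r\delta}\max_j\|\Phi_j^TQZ_2\Pi\|_F^2.$$
For the maximizer $\hat B$, comparison with $B_0$ gives
$$\|V^TQF\Pi\|_F\le\langle\hat B,F\rangle+2\sqrt{e_2}\le\|S_r'F\|_F+2\sqrt{e_2}.\tag{13}$$
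The same holds when $G=0$, by taking $B_0=0$. Since $\Pi$ is independent of $Z_2$ and has rank at most $Mr$, (G1) gives
$$\mathbb Ee_2\le C\epsilon^2b\log(2m)/\delta.$$

*Fourth term.* Let $X=Q^\perp V_{\rm hi}$. By (11), $\|X\|\le1+M^{-1/2}\le\sqrt2$. Thus $S_0=XX^T/2$ satisfies $0\preceq S_0\preceq I$ and $\operatorname{tr}S_0\le r$. It has the form required in (5), with $H_{ij}=\frac12\sqrt{\eta_i\eta_j}A_iA_j^T$ for $i,j\in J$ and $H_{ij}=0$ otherwise.

By (3), $\sum_{j\in J}\eta_j\le t^{1-q}$. Cauchy–Schwarz and the identity $\gamma^{2q-1}=\delta^{-q}$ now give
$$\sum_{i,j}\|H_{ij}\|_F\le\Big(\sum_{j\in J}\eta_j\Big)\|AA^T\|_F\le\frac{t^{1-q}}{\delta\sqrt r}=\gamma\,r^{\,q-3/2}\le\gamma.$$
The last inequality uses $p\le6/5$. Hence $S_0$ is feasible.

Every feasible $S$ satisfies
$$\epsilon^2\|S^{1/2}Z_1\|_F^2\le e_3:=\epsilon^2\Big(nr+\gamma\max_{i,j}\|\Phi_i^TQ^\perp(Z_1Z_1^T-nI)Q^\perp\Phi_j\|_F\Big).$$
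Since $S_r''$ maximizes $\|S^{1/2}Y_1\|_F$, the triangle inequality gives
$$\tfrac1{\sqrt2}\|V_{\rm hi}^TQ^\perp F\|_F=\|S_0^{1/2}F\|_F\le\|(S_r'')^{1/2}F\|_F+2\sqrt{e_3}.\tag{14}$$
By Lemma 2,
$$\mathbb Ee_3\le C\epsilon^2\big(nr+\gamma\sqrt n\log(2m)\big).$$

*Conclusion.* Using $r\le\delta^{-1/2}$ and the assumption on $\epsilon$, with a sufficiently large constant,
$$\mathbb E(e_1+e_2+e_3)\le C\epsilon^2b\log(2m)\,\delta\,l_{\rm comp}\le\frac\delta{2000b}.$$
By Markov's inequality, all three errors are at most $\theta^2/1000$ with probability at least $1/2$. On this event, the first two terms of (10) have norms at most $0.1\theta$ and $0.2\theta$. One of the last two therefore has norm at least $\theta/3$. Since
$$\frac1{3\sqrt2}-\frac2{\sqrt{1000}}>\frac16,$$
inequalities (13) and (14) give $\operatorname{tr}\big(F^T(S_r'+S_r'')F\big)\ge\theta^2/36$. Dividing by $2b$ proves the proposition. $\square$

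**Proof of Theorem 3.1(C).** By (2) and the nesting of the classes, we may assume $p\le6/5$. We show that the algorithm with parameter $\delta$ has accuracy $5\delta$. Since $b\le C\log(1/\delta)$ and $T\le C\log^3(1/\delta)$, the assumed sample size implies the condition on $\epsilon$ in Proposition 2.

Condition on the inputs and on all rounds before round $i$. The matrix $P=P_{i-1}$ is a contraction. Thus $\|P\Phi_j\|_F\le1$, and $PF$ has the required factorization with the same $\eta$ and $W$. The matrices (7) are independent observations of $PF$ with white noise of variance $\epsilon^2$.

Put $a_i=\|P_iF\|_F^2$. Since $(I-S_i)^2\preceq I-S_i$,
$$a_i\le a_{i-1}-\operatorname{tr}\big((PF)^TS_iPF\big)\le a_{i-1}.$$
Proposition 2 therefore gives
$$\mathbb E[a_i\mid\text{past}]\le a_{i-1}-\frac{a_{i-1}-2\delta}{288b^2},$$
which also holds trivially when $a_{i-1}<2\delta$. Since $a_0\le1$, we obtain
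$$\mathbb Ea_T\le2\delta+e^{-T/(288b^2)}\le3\delta.$$

Next, $I-P_T=\sum_iS_iP_{i-1}$ has operator norm at most $2$ and trace norm at most $201T\delta^{-1/2}$. Hence $\|I-P_T\|_F^2\le402T\delta^{-1/2}$. Given the inputs, $Y^{(0)}$ is independent of $P_T$, so
$$\mathbb E\|\tilde F-F\|_F^2=\mathbb Ea_T+\epsilon^2n\,\mathbb E\|I-P_T\|_F^2\le3\delta+\frac{CT^2n}{l\sqrt\delta}\le4\delta.$$

The sample matrices of the unit ball of $\|\cdot\|_\circ$ form a compact convex set containing $F$. Projecting $\tilde F$ onto this set cannot increase its distance from $F$. Finally, $\|\hat f-f\|_\circ\le2$, so Lemma 1 gives
$$\mathbb E\|\hat f-f\|_\rho^2\le4\delta+4\,\mathbb E\Xi\le5\delta.\qquad\square$$

### 6.4 The Computational Lower Bound

**Proof of Theorem 4.1.** Put $\alpha=2-2/p\in[0,1/3)$ and $\gamma=\delta^{1-s}$, so that $\gamma^{1+\alpha}=1/\delta$. Let $g$ be a fixed positive rational power of $n$, small enough that $g^5\le\min(n^\xi,\sqrt n,\gamma)$. Let $m$ be the power of two in $[\gamma^2,2\gamma^2)$, and put
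$$d_1=\lfloor\gamma/g\rfloor,\qquad d_2=\lfloor\sqrt n/g\rfloor,\qquad\tau^2=\frac{25\delta}{d_1d_2}.$$
These parameters fall within the conjecture.

*The regression problem.* Let $\rho$ be uniform on $\{1,\dots,m\}$. Let $H$ be the $m\times m$ Sylvester–Hadamard matrix, with entries $\pm1$, and take $k_j(x,x')=H_{xj}H_{x'j}$. To a planted submatrix $J\times J'$ associate
$$f(x)=\tau\sum_{j\in J}H_{xj}\mathbf 1_{J'}.$$
By orthogonality, $\|f\|_\rho^2=25\delta$. For $L=\mathbf 1_{J'}\mathbf 1_{J'}^T/d_2$, each of the $d_1$ components has norm $\tau\sqrt{d_2}$. Hence
$$\|f\|_{p,L}^2\le m^\alpha d_1^{2-\alpha}\tau^2d_2=25\delta\,m^\alpha d_1^{1-\alpha}\le50g^{\alpha-1}.$$
Thus $f\in\mathcal F_p$ for large $n$. To the null hypothesis associate $f=0$.

*From bits to Gaussians.* Put $\mu=1/g$, and let $\varphi_\mu$ be the density of $N(\mu,1)$. Independently replace each one in the input matrix by a draw from $\varphi_\mu$, and each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. The latter can be sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$.

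A fair bit is mapped to a law whose total variation distance from $N(0,1)$ is at most
$$\int(\varphi_\mu-2\varphi_0)_+\le\Pr\Big[N(0,1)>\frac{\ln2}\mu-\frac\mu2\Big]\le e^{-cg^2}.$$
Up to total variation $o(1)$, we therefore obtain $\mu\mathbf 1_J\mathbf 1_{J'}^T+Z$ under the alternative and $Z$ under the null.

*From Gaussians to examples.* Multiply on the left by $g\tau H$. Under either hypothesis, row $x$ becomes $f(x)$ plus $N(0,mg^2\tau^2I_n)$ noise, independently over $x$. Put $N=\lfloor1/(mg^2\tau^2)\rfloor$. Since $\gamma\delta\le1$, for large $n$ we have
$$N\ge\frac{c\sqrt n}{\gamma\delta g^4}\ge cg,\qquad mN\ge\frac{c\sqrt n\,\delta^{-s}}{g^4}\ge cg\,l.$$
Add noise to raise the variance to exactly $1/N$. The splitting in (6) then turns row $x$ into $N$ independent draws from $N(f(x),I_n)$.

Draw $x_1,\dots,x_l$ independently from $\rho$, and label each with an unused draw from its row. The probability that some row runs out is at most $m\,(el/(mN))^N=o(1)$. We have thus produced, in polynomial time, a sample within total variation $o(1)$ of the learning model.

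*The test.* Run the supposed learner, and compute $\|\hat f\|_\rho$ by evaluating $\hat f$ at all $m$ inputs. Declare a planted submatrix if $\|\hat f\|_\rho>\frac52\sqrt\delta$. Under either hypothesis, a wrong answer implies $\|\hat f-f\|_\rho^2\ge25\delta/4$. By Markov's inequality, the two error probabilities sum to at most $8/25+o(1)<1/2$. This contradicts the conjecture. $\square$
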